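# Exponential acceleration of the unaltered EM sequence for a class of analytic models in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ε-accelerated EM algorithm of Kuroda and Sakakihara [2006. Comput. Statist. Data Anal. 51, 1549–1561] leaves the EM sequence unchanged and estimates its limit from the iterates. In their experiments, its iteration count hardly depended on the proportion of missing data. We study how far such independence is possible. Let $1-h$ be the rate of convergence of EM. In an exponential lifetime model, the whole ε table needs at least order $1/h$ iterations. We construct an extrapolation that finds the limit within $\delta$ from a number of iterations polynomial in $\log(1/(h\delta))$, without derivatives, likelihood values or restarts.

The guarantee holds in fixed dimension, with high-precision iterates and exact arithmetic. It covers analytic models with a strongly concave M-step and a concave log-likelihood whose Hessians are uniformly comparable on a complex neighborhood of the EM path. Partially classified contingency tables qualify when the estimate is unique and both it and the initial value are bounded away from the boundary. If the observed information has eigenvalues at the scales $1,\eta,\dots,\eta^q$ and $\log\log(1/\delta)=o(\log(1/\eta))$, the minimax number of iterations in this class is at most $\{(\log 1/\eta)^{2^q-1}(\log 1/\delta)^{2^q}\}^{1+o(1)}$. No smaller exponents are valid in all dimensions.

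*Keywords:* EM algorithm; Vector ε algorithm; Acceleration of convergence; Missing information; Minimax bound

## 1. Introduction

The EM algorithm (Dempster et al., 1977) computes maximum likelihood estimates (MLEs) from incomplete data by simple steps that never decrease the likelihood. Its rate of convergence is the largest fraction of missing information, which we write as $1-h$. Reaching accuracy $\delta$ takes about $h^{-1}\log(1/\delta)$ iterations.

Most accelerators change the path of the algorithm (Louis, 1982; Jamshidian and Jennrich, 1993; Varadhan and Roland, 2008). Kuroda and Sakakihara (2006) kept the path and applied the vector ε algorithm of Wynn (1962) to its points. In their contingency table experiment with tolerance $10^{-6}$, adding partially classified observations raised the EM iteration count from 253 to 656, while the accelerated count stayed between 32 and 72. They left the speed of convergence for vector sequences open. Wang et al. (2008) proved acceleration for a fixed data set, and Kuroda et al. (2015) added restarts. These results do not say how many unaltered EM iterations are needed as $h\to0$.

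For affine iterations in dimension $d$, the ε algorithm is exact after at most $2d$ steps if it does not break down (McLeod, 1971). For nonlinear iterations, the strongest comparable guarantee that we know is that of Scieur et al. (2020). It replaces $h^{-1}$ by $h^{-1/2}$, asymptotically as the initial value approaches the solution. The analysis of Sidi (2020) is also local. For general smooth convex functions, Luner and Grimmer (2024) obtain a gain from extrapolation that does not change the order of convergence.

We show that, for a class of analytic concave models in fixed dimension, the dependence on $1/h$ can be made polylogarithmic but cannot be removed. The initial value need not be close to the MLE. Section 2 shows that the ε algorithm does not achieve this. Section 3 defines an extrapolation that does, given high-precision iterates. Section 4 states the convergence theorems and the optimal exponents for separated time scales, and Section 5 gives examples.

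Several ingredients have precedents. Projective integration (Gear and Kevrekidis, 2003) extrapolates after fast components have decayed, but it evaluates the map again at each predicted point. Demanet and Townsend (2019) analyze polynomial extrapolation of analytic functions from inexact samples. Gelfreich and Vieiro (2018) interpolate orbits of near-identity maps. We also use an operator estimate of the kind named after Ritt (1953), and the path-length argument for descent methods (Absil et al., 2005). Our main observation is that bounded length of nearby complex orbits forces both analyticity in time and a bounded number of time scales.

## 2. The vector ε algorithm when most data are missing

Let $[x]^{-1}=x/\|x\|^2$, where $\|\cdot\|$ is the Euclidean norm. The ε table of a sequence $\{\theta^{(t)}\}_{t\ge0}$ is defined by $\varepsilon^{(t,-1)}=0$, $\varepsilon^{(t,0)}=\theta^{(t)}$ and

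$$\varepsilon^{(t,k+1)}=\varepsilon^{(t+1,k-1)}+\left[\varepsilon^{(t+1,k)}-\varepsilon^{(t,k)}\right]^{-1}.$$

The estimate $\varepsilon^{(t,2k)}$ uses $t+2k$ iterations. The ε-accelerated EM algorithm takes $k=1$.

Consider exponential lifetimes with rate $\theta$. A fraction $h$ is observed, with sample mean one, and the rest are missing. The MLE is $1$, and EM gives $1/\theta^{(t+1)}=h+\lambda/\theta^{(t)}$ with $\lambda=1-h$. Starting at $1/3$, we obtain

$$\theta^{(t)}=(1+2\lambda^t)^{-1}.\tag{1}$$

**Proposition 1.** *For the sequence (1), every even entry that is defined equals*

$$\varepsilon^{(t,2k)}=\left\{1-(-2\lambda^{t+k})^{k+1}\right\}^{-1}.$$

*If $h\le1/4$, all such entries obtained from at most $1/(2h)$ iterations have error at least $1/2$.*

**Proof.** By the determinant formula of Wynn (1956), the entry is the root of the affine function $D(x)=\det(\theta^{(t+i+j)}-x)_{i,j=0}^k$. The Cauchy determinant $D(0)$ is nonzero. Since $\theta^{(t)}-1=-2\lambda^t\theta^{(t)}$, we have $D(1)=yD(0)$ with $y=(-2\lambda^{t+k})^{k+1}$. The root is therefore $1/(1-y)$. In the stated range $|y|\ge1$, so the error $|y/(1-y)|$ is at least $1/2$. □

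Closed forms of this kind are familiar for ratios of Fibonacci numbers (McCabe and Phillips, 1985).

## 3. The multiscale extrapolated EM algorithm

Let $\ell(\theta)$, $\theta\in\Theta\subset\mathbb R^d$, be the observed log-likelihood. Let $Q(\theta|\theta')$ be the conditional expectation of the complete log-likelihood. Both are divided by the sample size.

The algorithm predicts $\theta^{(T)}$ from $n$ iterations. It has one tuning constant, a power of two $A\ge8$. Put $\gamma=1/(32A)$ and $\nu=\lceil\log_2(8AT)\rceil$.

We maintain predictions $x_t$ for $t\le H$ and an order $k$. Initially $H=n$, $k=\lfloor\gamma n\rfloor$ and $x_t=\theta^{(t)}$. To *extend to $H'$*, interpolate $x$ by a polynomial of degree less than $k$ at the times

$$H,\ H-b,\ \dots,\ H-(k-1)b,\qquad b=\lfloor\gamma H/k\rfloor.$$

This polynomial defines $x_t$ for $H<t\le H'$, and $H$ is then replaced by $H'$. Only the polynomial is stored. We use two kinds of step.

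*Short step:* Replace $k$ by $\lfloor k/5\rfloor$ and extend to $H+\lfloor\gamma H\rfloor$.

*Long step to $H'$:* Replace $k$ by $\lfloor k/\nu\rfloor$ and extend to $H'$.

The algorithm is as follows.

*E- and M-steps:* Compute $\theta^{(t)}=\arg\max_\theta Q(\theta|\theta^{(t-1)})$ for $t=1,\dots,n$.

*Extrapolation:* For each $S\subset\{0,\dots,\nu-1\}$ with $|S|\le2A$, start from the initial state and visit the consecutive pairs $i<j$ of $S\cup\{-1,\nu\}$ in increasing order. Skip the pair if $H\ge2^j/(8A)$. Otherwise take short steps until $H\ge2^{i+2}k$. If $H$ is still below $2^j/(8A)$, take a long step to that time. At the end $H\ge T$; denote the prediction at $T$ by $x_T(S)$.

*Selection:* Among the sets with $|S|\le A$, choose one minimizing

$$\max_{|S'|\le A}\|x_T(S\cup S')-x_T(S)\|,$$

and return its prediction $\hat\theta_{n,T}$.

A set $S$ is a guess at the binary logarithms of the time scales of the sequence. Each candidate is a linear combination of the observed iterates with weights that do not depend on the model.

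## 4. Convergence of the multiscale extrapolated EM algorithm

We first give a condition that involves neither a likelihood nor a rate of convergence.

**Definition 2.** Let $R\ge1$. A sequence $\{\theta^{(t)}\}$ is *$R$-stable* if it is an orbit of a holomorphic map $M$, defined on an open subset of $\mathbb C^d$, with the following property. Whenever $\|z-\theta^{(t)}\|<1/R$ for some $t$, the orbit of $z$ is defined and

$$\sum_{m\ge0}\|M^{m+1}(z)-M^m(z)\|\le R.$$

**Theorem 3.** *There are positive constants $A,c,C$, depending only on $d$ and $R$, such that every $R$-stable sequence satisfies*

$$\|\hat\theta_{n,T}-\theta^{(T)}\|\le\exp(-n^c)\qquad\text{for all }n\ge C\text{ and }1\le T\le\exp(n^c).$$

*The prediction takes at most $n^C$ exact arithmetic operations. The bound remains valid if each input has an error of at most $e^{-n}$.*

**Proof.** See Appendix A.

For EM we need $R$ to be independent of $h$. Write $\nabla_1$ for differentiation in the first argument of $Q$.

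**Definition 4.** Let $B\ge1$. An EM problem, including its initial value, is *$B$-regular* if its iterates and a stationary point $\theta^*$ of $\ell$ lie in a compact convex set $K$ of diameter at most $B$, and the following hold. Here $K'$ is the complex $1/B$-neighborhood of $K$.

(i) The real points of $K'$ lie in $\Theta$. The functions $\ell$ and $Q$ extend holomorphically to $K'$ and $K'\times K'$, with $|Q|\le B$.

(ii) $-\nabla_1^2Q\succeq I/B$ on $K\times K$.

(iii) The observed information $G=-\nabla^2\ell(\theta^*)$ is positive definite. The matrix $E(z)=-G^{-1/2}\nabla^2\ell(z)G^{-1/2}$ satisfies $\|E\|\le B$ on $K'$ and $E\succeq I/B$ on $K$.

Condition (iii) is relative to $G$, whose eigenvalues may be arbitrarily small and of different orders. Let $1-h$ be the largest eigenvalue of the EM rate matrix $I+\{\nabla_1^2Q(\theta^*|\theta^*)\}^{-1}G$.

**Theorem 5.** *The EM sequence of a $B$-regular problem converges to $\theta^*$ and is $R$-stable, with $R$ depending only on $d$ and $B$. Take the corresponding $A$ and $c$ from Theorem 3, and put $T=\lfloor\exp(n^c)\rfloor$. There is $C=C(d,B)$ such that, for $0<\delta\le1/2$,*

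$$n\ge C\left(\log\frac1{h\delta}\right)^{C}\quad\Longrightarrow\quad\|\hat\theta_{n,T}-\theta^*\|\le\delta.$$

**Proof.** See Appendix B.

The algorithm does not need to know $h$ or the eigenvalues of $G$.

We next ask what the best possible extrapolation can do. Fix $q\ge1$. Consider all $B$-regular problems of dimension $d$ in which each eigenvalue of $G$ is within a factor $B$ of one of $1,\eta,\dots,\eta^q$. Let $n^*(\eta,\delta)$ be the least $n$ for which some function of $\theta^{(0)},\dots,\theta^{(n)}$ is within $\delta$ of $\theta^*$ in all these problems. Put

$$\Phi=\left(\log\frac1\eta\right)^{2^q-1}\left(\log\frac1\delta\right)^{2^q}.$$

**Theorem 6.** *Fix $q\ge1$ and $\alpha>0$. Let $\eta,\delta\to0$ with $\log\log(1/\delta)=o(\log(1/\eta))$.*

*(a) For every fixed $d$ and $B$, eventually $n^*(\eta,\delta)\le\Phi^{1+\alpha}$.*

*(b) There are $d$ and $B$, depending only on $q$ and $\alpha$, for which eventually $n^*(\eta,\delta)\ge\Phi^{1-\alpha}$.*

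**Proof.** See Appendices C and D.

Each additional time scale thus doubles the exponent of $\log(1/\delta)$. In particular, no single exponent serves in Theorem 5 for all $d$ and $B$. Part (a) counts EM iterations only, and we do not claim that the algorithm of Section 3 attains its exponents.

## 5. Examples

**Example 1** (*Partially classified contingency tables*). Let $p$ be the vector of $d+1$ cell probabilities, parametrized by its first $d$ entries. A proportion $w_j$ of the observations is known only to lie in the set of cells $I_j$. Then

$$\ell(p)=\sum_jw_j\log p(I_j),\qquad M_i(p)=p_i\sum_{j:\,i\in I_j}\frac{w_j}{p(I_j)},\qquad Q(p|p')=\sum_iM_i(p')\log p_i.$$

Suppose that the MLE $p^*$ is unique, and that all entries of $p^*$ and $p^{(0)}$ are at least $b>0$. We show that the problem is $B$-regular with $B=B(d,b)$, whatever the weights.

Stationarity gives $\sum_{j:\,i\in I_j}w_j/p^*(I_j)=1$ for each $i$. As in Csiszár and Tusnády (1984), Jensen's inequality then gives

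$$\sum_ip_i^*\log\{M_i(p)/p_i\}\ge\ell(p^*)-\ell(p)\ge0.$$

Hence $\sum_ip_i^*\log p_i^{(t)}\ge\log b$, and the iterates stay in $K=\{p:\min_ip_i\ge b^{1/b}\}$.

Condition (i) is immediate. Stationarity also gives $M_i(p)\ge bp_i$, which proves (ii). Finally, $-\nabla^2\ell=\sum_jw_ja_ja_j^{\mathsf T}/p(I_j)^2$, where $a_j$ is the constant gradient of $p(I_j)$. The denominators are bounded above and away from zero on a complex neighborhood of $K$. Uniqueness makes $\sum_jw_ja_ja_j^{\mathsf T}$ positive definite. Comparison with this matrix, using the Cauchy–Schwarz inequality, proves (iii).

Kuroda and Sakakihara (2006) scale up the counts for one margin and fix all other counts. If $\eta$ is the share of the fixed counts, then $\ell=(1-\eta)\ell_0+\eta\ell_1$. Comparison with a fixed interior maximizer of $\ell_0$ bounds $\ell_1(p^*)$ below. All their fully classified counts are positive, so $p^*$ stays away from the boundary, and the eigenvalues of $G$ have orders $1$ and $\eta$. In the regime of Theorem 6, therefore, $\{\log(1/\eta)\log^2(1/\delta)\}^{1+o(1)}$ iterations suffice.

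**Example 2** (*Missing lifetimes*). In the model of Section 2,

$$\ell(\theta)=h(\log\theta-\theta),\qquad Q(\theta|\theta')=\log\theta-\theta(h+\lambda/\theta').$$

The problem is $B$-regular on $K=[1/3,1]$ with an absolute constant $B$. Polylogarithmically many iterations suffice by Theorem 5, whereas the ε table needs more than $1/(2h)$ to bring the error below $1/2$.

## 6. Concluding remarks

For $B$-regular problems in fixed dimension, an initial segment of the EM sequence of polylogarithmic length determines the limit accurately. The weak dependence on missing data observed by Kuroda and Sakakihara can therefore be guaranteed in this class, although by a different transformation. Theorem 6 shows that some dependence is unavoidable.

These are complexity results, and we report no numerical experiments. The exponent $c$ supplied by our proof is very small, and the inputs are assumed to have order $n$ correct digits. Theorem 3 does not assume concavity, but we have verified its hypothesis only under Definition 4. Singular information and estimates on the boundary are not covered.

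## Appendix A

In the appendices we write $\theta_t=\theta^{(t)}$, $u=M-\mathrm{id}$ and $u_m=M^{m+1}-M^m$. The forward difference in $t$ is $\Delta$. Positive constants $c,C$ may change from line to line and depend only on the parameters held fixed. Put $r=1/R$, and let $U(\rho)$ be the union of the complex balls $\mathbb B(\theta_t,\rho)$.

**Lemma 7.** *There are $\omega>0$ and a power of two $A\ge8$, depending only on $d$ and $R$, such that every $R$-stable sequence has the following properties for all $k\ge1$.*

*(a) $\|\Delta^k\theta_t\|\le(Ak/t)^k$ for $t\ge1$.*

*(b) If $1\le m<m'$ and $\|M^{m'}-M^m\|\le\omega$ on $U(r/4)$, then $\|\Delta^k\theta_t\|\le(Ak/m')^k$ for $t\ge km\lceil\log_2m'\rceil$.*

*(c) There is a set $S^*$ of at most $A$ nonnegative integers such that the hypothesis of (b) holds for $m=2^i$, $m'=2^j$ whenever $0\le i<j$ and $[i,j)\cap S^*=\emptyset$.*

**Proof.** Let $\beta_m=\sup_{U(r/2)}(\|u_m\|+\|Du_m\|)$. The mean value property and Cauchy's estimate give $\beta_m\le C\int_{U(r)}\|u_m\|$. The diameter of $U(r)$ is at most $R+2r$, so

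$$\sum_m\beta_m\le C.\tag{2}$$

In particular, all $M^m$ are $C$-Lipschitz on each $\mathbb B(\theta_t,r/2)$.

On the set of points whose orbits have finite length, define the metric

$$W(z,z')=\|M^\infty(z)-M^\infty(z')\|+\sum_m\|u_m(z)-u_m(z')\|,$$

where $M^\infty=\lim M^m$. We have $W(z,z')\ge\|z-z'\|$. By (2), $W(z,z')\le C\|z-z'\|$ within each $\mathbb B(\theta_t,r/2)$. Also

$$W(Mz,Mz')=W(z,z')-\|u(z)-u(z')\|.$$

With $\kappa=r/(16R)$, put

$$V(z)=\inf_t\Big\{W(z,\theta_t)+\kappa\sum_{s\ge t}\|u(\theta_s)\|\Big\}.$$

Then $V(\theta_t)\le r/16$. Replacing $t$ by $t+1$ and using the triangle inequality gives

$$V(Mz)\le V(z)-\kappa\|u(z)\|.\tag{3}$$

For $v\le r/4$, the set $\Omega_v=\{V<v\}$ is therefore invariant, and it lies in $U(r/4)$. It contains the ball of radius $c\{v-V(z)\}$ about each of its points $z$. Let $\|g\|_v$ be the supremum norm of a holomorphic function on $\Omega_v$. Schwarz's lemma inside that ball, and the trivial bound outside it, give

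$$\|g(z')-g(z)\|\le\frac{C\|g\|_v\|z'-z\|}{v-V(z)},\qquad z,z'\in\Omega_v.\tag{4}$$

*Proof of (a):* Let $z\in\Omega_{r/8}$ and $j\le m$. Apply (4), with $v=r/4$, to $M^{m-j}-\theta_0$ at the points $M^jz$ and $M^{j+1}z$. This gives $\|u_m(z)\|\le C\|u_j(z)\|$. By (3),

$$r/8-V(M^mz)\ge\kappa\sum_{j<m}\|u_j(z)\|\ge cm\|u_m(z)\|.$$

Put $D_mg=g\circ M^{m+1}-g\circ M^m$. Another application of (4) yields

$$\|D_mg\|_{r/8}\le(C/m)\|g\|_{r/8}.\tag{5}$$

For $g(z)=z-\theta_0$ and $t\ge km$, we have $\Delta^k\theta_t=(D_m^kg)(\theta_{t-km})$. If $t\ge k$, take $m=\lfloor t/k\rfloor$. If $t<k$, use $\|\Delta^k\theta_t\|\le2^kR$.

*Proof of (b):* The numbers $\sigma_l=\|u_l\|_{r/8}$ are nonincreasing, and $\sigma_l\le C/l$ by (5). By (4), $\|D_lg\|_{v-r/(32k)}\le Ck\sigma_l\|g\|_v$ for $v\le r/8$. Using this $k$ times gives

$$\|\Delta^k\theta_t\|\le(Ck\sigma_l)^k,\qquad t\ge kl.\tag{6}$$

Now apply (4), with $v=r/4$, to $M^{m'}-M^m$ at $z$ and $Mz$. For small $\omega$ we get $\|u_{m'}(z)-u_m(z)\|\le\|u(z)\|/2$ on $\Omega_{r/8}$. Replacing $z$ by $M^jz$ gives $\sigma_{m+j}\le\sigma_{m'}+\sigma_j/2$. Hence $\sigma_{im}\le2\sigma_{m'}+2^{-i}R$. This is at most $C/m'$ for $i=\lceil\log_2m'\rceil$, and (6) applies.

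*Proof of (c):* Let $S^*$ consist of those $j$ for which $\lfloor\omega^{-1}\sum_{m<2^j}\beta_m\rfloor$ changes when $j$ is increased by one. By (2), $|S^*|\le C/\omega$. If $[i,j)$ misses $S^*$, then $\sum_{2^i\le m<2^j}\beta_m<\omega$. □

**Proof of Theorem 3.** A divided difference of order $k$ on integer nodes is a convex combination of the values $\Delta^k\theta_t/k!$ within their range (de Boor, 2005). Consider an extension to $H'$, and put $w=H'-H+\gamma H$. With exact values at the nodes, its error is at most

$$(ew/k)^k\sup_{t\ge H/2}\|\Delta^k\theta_t\|.\tag{7}$$

Since $k\le\gamma H$, the spacing is $b\ge\gamma H/(2k)$. By Lagrange's formula, errors at the nodes are amplified by at most

$$\frac{(2w/b)^{k-1}}{(k-1)!}\le\left(\frac{4ew}{\gamma H}\right)^k.\tag{8}$$

Suppose that $S\supset S^*\cap[0,\nu)$. We show by induction that $\|x_t-\theta_t\|\le2e^{-k}$ for all $t\le H$. This holds initially, also with the permitted input errors. Below, $k$ is the order after its reduction.

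In a short step $w\le2\gamma H$. By Lemma 7(a), (7) is at most $(e/8)^k\le e^{-k}$. The inherited error is at most $2e^{-5k}(8e)^k\le e^{-k}$.

A long step can occur only if $j>i+1$. In that case $[i+1,j)$ misses $S^*$, and $H/2\ge2^{i+1}k\nu$. Lemma 7(b) and (c) apply. Since $w\le2^j/(8A)$, (7) is again at most $(e/8)^k$. The inherited error is at most $2e^{-\nu k}(e2^\nu/16)^k\le e^{-k}$. This completes the induction.

We next bound the loss of order, for arbitrary $S$. When the pair $(i,j)$ is reached, $H\ge2^i/(8A)$. Let $k_0$ be the order at that time. Each short step multiplies $H/k$ by at least $5+5\gamma/2$. The number $s$ of short steps thus satisfies

$$5^s\le5(32Ak_0)^\vartheta,\qquad\vartheta=\frac{\log5}{\log(5+5\gamma/2)}<1.$$

After the pair, the order is at least $\lfloor k_0^{1-\vartheta}/(160A\nu)\rfloor$. There are at most $2A+1$ pairs. Hence, for a sufficiently small $c$, large $n$ and $T\le\exp(n^c)$, the order never falls below $k_*=n^c+2$.

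The set $S^*\cap[0,\nu)$ has selection value at most $4e^{-k_*}$, and therefore so does the selected set. Taking $S'=S^*\cap[0,\nu)$ shows that the returned error is at most $6e^{-k_*}\le\exp(-n^c)$.

There are at most $(\nu+1)^{2A}$ runs. Each has $O(\log n)$ steps, and each step evaluates at most $n$ polynomials of degree less than $n$. This gives the operation count. □

## Appendix B

By Cauchy's estimates, Definition 4 holds with a larger constant on a slightly larger convex set $K_1$. The function $\ell(\cdot)-Q(\cdot|\theta)$ is minimized at $\theta$, so

$$\nabla\ell(\theta)=\nabla_1Q(\theta|\theta),\qquad-\nabla^2\ell(\theta)\preceq-\nabla_1^2Q(\theta|\theta).\tag{9}$$

In particular, $\|G\|\le C$.

The implicit function theorem solves $\nabla_1Q(M(z)|z)=0$ holomorphically on balls of a uniform radius about the iterates. By strict concavity on $K_1$, these solutions agree at the real points of overlaps, and hence on the overlaps. They define $M$ on a tube $\mathcal U$ about the sequence. For a small enough radius,

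$$u(z)=P(z)\nabla\ell(z),\qquad P(z)^{-1}=-\int_0^1\nabla_1^2Q(z+su(z)|z)\,ds,$$

where $P$ and $P^{-1}$ are bounded and holomorphic, and are symmetric positive definite at real points. At such points, (9) shows that

$$\text{the eigenvalues of }-P\nabla^2\ell\text{ lie in }(0,\,1+C\|u\|].\tag{10}$$

Let $g_1\ge\dots\ge g_d$ be the eigenvalues of $G$, and put $g_{d+1}=0$. Then $h$ and $g_d$ are comparable.

**Lemma 8.** *Every real orbit $\{x_t\}$ that stays in $\mathcal U$ has length at most $C$ and satisfies $\|x_t-\theta^*\|\le Ce^{-cht}$. If $0<a'<a\le1$ and $G$ has no eigenvalue in $(a',a)$, then for $\tau\ge1$,*

$$\sum_{\tau/a\le t<1/(\tau a')}\|u(x_t)\|\le C\tau^{-1/2}.\tag{11}$$

**Proof.** Put $f_t=\ell(\theta^*)-\ell(x_t)$ and $s_t=\|u(x_t)\|$. The EM ascent inequality and concavity give

$$f_t-f_{t+1}\ge cs_t^2,\qquad f_t\le\langle\nabla\ell(x_t),\theta^*-x_t\rangle\le Cs_t.$$

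Thus $f_t\le C/t$.

By (iii), $f_t$ is comparable to $\|G^{1/2}(x_t-\theta^*)\|^2$, and $\|G^{-1/2}\nabla\ell(x_t)\|\le C\sqrt{f_t}$. Let $(a',a)$ be any interval free of eigenvalues, with $0\le a'<a\le C$. Splitting the inner product above between the two spectral subspaces gives

$$f_t\le Cs_t\sqrt{f_t/a}+C\sqrt{a'f_t}.$$

There is therefore $C_0$ such that $f_t>C_0a'$ implies $s_t^2\ge caf_t$. For those $t$,

$$f_{t+1}\le(1-ca)f_t,\qquad s_t\le Ca^{-1/2}\left(\sqrt{f_t}-\sqrt{f_{t+1}}\right).\tag{12}$$

Enlarge $C_0$ so that $f_0\le C_0g_1$. By (12), the steps with $C_0g_{i+1}<f_t\le C_0g_i$ have total length at most $C$. Summing over $i$ bounds the length.

If $t\ge1/a$ and $f_t>C_0a'$, then (12) and $f_{\lceil1/a\rceil}\le Ca$ give $f_t\le Cae^{-cat}$. Taking $(a',a)=(0,g_d)$ proves the convergence bound.

In (11), the steps with $f_t>C_0a'$ contribute at most $Ce^{-c\tau}$. The others number at most $1/(\tau a')$ and satisfy $\sum s_t^2\le Ca'$. The Cauchy–Schwarz inequality completes the proof. □

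**Lemma 9.** *Let $P_0,E_0$ be real symmetric matrices with eigenvalues in $[1/C,C]$. Suppose that the eigenvalues $\mu_i$ of $P_0G^{1/2}E_0G^{1/2}$ are at most $3/2$. For complex $(P,E)$ within a distance $c$ of $(P_0,E_0)$, put*

$$X=PG^{1/2}EG^{1/2},\qquad|v|_{P,E}=\sum_{m\ge0}\|X(I-X)^mv\|.$$

*Then $\|v\|\le|v|_{P,E}\le C\|v\|$ and $|(I-X)v|_{P,E}=|v|_{P,E}-\|Xv\|$. Moreover, $|v|_{P,E}$ is $C\|v\|$-Lipschitz in $(P,E)$. The constants do not depend on $G$.*

**Proof.** Take the polar decomposition $E_0^{1/2}G^{1/2}P_0^{1/2}=OY^{1/2}$. The matrix $Y$ has eigenvalues $\mu_i$, and

$$\tilde X=P_0^{-1/2}XP_0^{1/2}=(I+F_1)Y^{1/2}(I+F_2)Y^{1/2}$$

with $F_1,F_2$ small. Let $w$ lie outside the discs $|w-\mu_i|<\mu_i/6$, and put $Z=(|w|I+Y)^{-1/2}$. Then

$$Z(I+F_1)^{-1}(wI-\tilde X)Z=(wI-Y)(|w|I+Y)^{-1}+O(\|F_1\|+\|F_2\|).$$

The first matrix on the right has an inverse of norm at most $13$. Thus the spectrum of $X$ lies in the discs, and $\|(wI-X)^{-1}\|\le C/|w|$ outside them. On the $i$th disc, $|1-w|\le1-\mu_i/6$. Cauchy's formula on the boundary of their union gives

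$$\|X(I-X)^m\|\le C\sum_i\mu_i(1-\mu_i/6)^m.$$

The sum over $m$ is bounded. After halving the neighborhood, Cauchy's estimate gives the same bound for derivatives in $(P,E)$. The lower bound follows from $v=\sum_mX(I-X)^mv$, and the identity follows from the definition. □

**Proof of Theorem 5.** Consider a complex orbit $z_t=\theta_t+v_t$, started at any time $t_0$. Put

$$s_t=\|u(\theta_t)\|,\qquad P_t=P(z_t),\qquad E_t=\int_0^1E(\theta_t+yv_t)\,dy,\qquad X_t=P_tG^{1/2}E_tG^{1/2}.$$

As long as $\|v_t\|$ is below a small constant,

$$v_{t+1}=(I-X_t)v_t+O(s_t\|v_t\|).\tag{13}$$

Fix a small constant $s_*$. If $s_t\le s_*$, then (10) allows us to apply Lemma 9 at $(P(\theta_t),E(\theta_t))$, and we set $N_t=|v_t|_{P_t,E_t}$. Otherwise set $N_t=\|v_t\|$.

If $s_t,s_{t+1}\le s_*$, the pair $(P_t,E_t)$ changes by $O(s_t+\|\Delta v_t\|)$ in one step. Lemma 9 and (13) give

$$N_{t+1}\le N_t-\|\Delta v_t\|+Cs_t\|v_t\|+C\|v_t\|\|\Delta v_t\|.$$

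For small $\|v_t\|$, it follows that

$$N_{t+1}+\tfrac12\|\Delta v_t\|\le\{1+C(s_t+s_{t+1})\}N_t.\tag{14}$$

In the remaining case $s_t+s_{t+1}>s_*$, and (14) follows from $\|v_{t+1}\|\le C\|v_t\|$ after enlarging $C$.

Lemma 8 gives $\sum s_t\le C$. If $\|v_{t_0}\|$ is small enough, induction in (14) gives $\|v_t\|\le C\|v_{t_0}\|$ for all $t$, so the orbit stays in $\mathcal U$. Summing (14) then gives $\sum\|\Delta v_t\|\le C\|v_{t_0}\|$. This proves $R$-stability. By Theorem 3 and Lemma 8, the error is at most $\exp(-n^c)+Ce^{-chT}$, which proves the last assertion. □

## Appendix C

Put $a_i=\eta^i$, $\Lambda=\log(1/\eta)$ and $N=\lfloor\eta^{-1/3}\rfloor$. Throughout, $\eta$ is sufficiently small. We first show that, for $1\le i\le q+1$ and $k\ge1$,

$$\|\Delta^k\theta_t\|\le(Cka_i)^k,\qquad t\ge Ck\Lambda/a_{i-1}.\tag{15}$$

The interval $(Ba_i,a_{i-1}/B)$ contains no eigenvalue of $G$. Put $m=\lceil\tau B/a_{i-1}\rceil$ and $m'=\lfloor1/(\tau Ba_i)\rfloor$. The function $M^{m'}-M^m$ is bounded by $R$ on every $\mathbb B(\theta_t,r)$. By (11), it is bounded by $C\tau^{-1/2}$ at the real points. Montel's theorem and the identity theorem show that it is at most $\omega$ on $U(r/4)$ once $\tau$ is a large enough constant. Lemma 7(b) now gives (15).

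The sharp exponent requires analyticity in almost a half-plane.

**Lemma 10.** *Fix $0<\phi<\pi/4$. There is a constant $\tau\ge1$ with the following property. For $1\le i\le q$ and $t_i=\lceil\tau/a_i\rceil$, there is a holomorphic function $F$ on $|\arg\zeta|<\pi/2-\phi$ such that $\|F-\theta_0\|\le C$ and*

$$\|\theta_{t_i+t}-F(t)\|\le e^{-N},\qquad1\le t\le N/a_i.$$

**Proof.** Let $\bar\theta=\theta_{\lceil C\Lambda/a_i\rceil}$. By (15), $\|\nabla\ell(\bar\theta)\|\le Ca_{i+1}$. By (11), $\|\theta_{t_i}-\bar\theta\|\le C\tau^{-1/2}$.

Choose affine coordinates $v$, centered at $\bar\theta$, in which $P(\bar\theta)=I$ and $-\nabla^2\ell(\bar\theta)=Y=\operatorname{diag}(\mu_j)$. The linear part of this change and its inverse are bounded. By (10), $0<\mu_j\le1+o(1)$. Let $g$ be the gradient at $\bar\theta$ in these coordinates. The EM recursion is the case $\chi_t\equiv1$ of

$$\Delta v_t+Yv_t=F_1(v_t)\Delta v_t+Y^{1/2}F_2(v_t)Y^{1/2}v_t+\chi_tg.\tag{16}$$

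Here $F_1=I-P^{-1}$. By (iii), both $F_1$ and $F_2$ are bounded and holomorphic on a fixed ball, and they vanish at zero.

Put $\beta=a_i/(eN^2)$, and take instead

$$\chi_t=\sum_{j=1}^Nc_je^{-j^2\beta t},\qquad c_j=\prod_{l\le N,\ l\ne j}\frac{l^2}{l^2-j^2}.$$

These Lagrange weights satisfy

$$|c_j|=\frac{2(N!)^2}{(N-j)!(N+j)!}\le2e^{-j^2/(2N)}.\tag{17}$$

The interpolation remainder for $y\mapsto e^{-y\beta t}$ at $y=0$ gives $|1-\chi_t|\le N!(\beta t)^N\le e^{-N}$ for $t\le N/a_i$.

We solve (16) in a space of mixtures of geometric sequences. Let

$$\Sigma=\{0\}\cup\{e^{-s}:s\ne0,\ |\arg s|\le\phi\},\qquad\sigma(w)=1-|w|.$$

The set $\Sigma$ is closed under multiplication, and $|1-w|\le C\sigma(w)$ on it. It contains the closed disc of radius $2c\mu_j$ about $\lambda_j=1-\mu_j$, on which $\sigma$ is comparable to $\mu_j$.

For a weight $\psi$ bounded away from zero, define the Banach norm

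$$\|x\|_\psi=\inf\Big\{\int_\Sigma\psi\,d|\varpi|:\ x_t=\int_\Sigma w^t\,d\varpi(w)\text{ for all }t\ge0\Big\},$$

where $\varpi$ ranges over complex measures. Write $\|x\|_1$ when $\psi\equiv1$. If $\psi$ is a nonincreasing function of $\sigma$, multiplicative convolution gives $\|xy\|_\psi\le\|x\|_1\|y\|_\psi$. We use the weights

$$\psi_j=(1+\mu_j/\sigma)^{1/2},\qquad\psi_j'=\{\sigma(\sigma+\mu_j)\}^{-1/2}.$$

The solution of $\Delta x+\mu_jx=y$ with $x_0=0$ satisfies

$$\|x\|_{\psi_j}\le C\|y\|_{\psi_j'}.\tag{18}$$

By integration, it suffices to check $y_t=w^t$, for which $x_t=(w^t-\lambda_j^t)/(w-\lambda_j)$. If $|w-\lambda_j|\ge c\mu_j$, then $\sigma(w)+\mu_j\le C|w-\lambda_j|$, and this formula proves (18). Otherwise use

$$x_t=\frac1{2\pi\mathrm i}\oint_{|\xi-\lambda_j|=2c\mu_j}\frac{\xi^t\,d\xi}{(\xi-w)(\xi-\lambda_j)},$$

whose norm is at most $C/\mu_j\le C\psi_j'(w)$.

Let $v^l$ be the $l$th component of a vector sequence, and put $\|v\|_*=\max_l\|v^l\|_{\psi_l}$. The inequalities $\psi_j'\le1/\sigma$ and $\sqrt{\mu_j\mu_l}\,\psi_j'\le\psi_l$ give

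$$\|\Delta v^l\|_{\psi_j'}\le C\|v\|_*,\qquad\|\sqrt{\mu_j\mu_l}\,v^l\|_{\psi_j'}\le\|v\|_*,\qquad\|g\|\,\|\chi\|_{\psi_j'}\le Ca_{i+1}/\beta\le C\eta N^2.$$

By their power series, the entries of $F_1(v)$ and $F_2(v)$ are Lipschitz from a small $\|\cdot\|_*$-ball to the norm $\|\cdot\|_1$, and vanish at zero.

Invert the left side of (16), with the initial value corresponding to $\theta_{t_i}$. By (18), on a ball of small radius $\rho$ the resulting map has norm at most $C(\tau^{-1/2}+\eta N^2+\rho^2)$ and Lipschitz constant at most $C\rho$. Choosing first $\rho$ small and then $\tau$ large gives a fixed point.

In the original coordinates, this solution starts at $\theta_{t_i}$ and stays in $\mathbb B(\bar\theta,r/4)$. Up to time $N/a_i$, it obeys the EM recursion with error at most $Ca_{i+1}e^{-N}$ per step. All $M^m$ are $C$-Lipschitz on $\mathbb B(\bar\theta,r/2)$. Telescoping therefore bounds its distance from $\theta_{t_i+t}$ by $C\eta Ne^{-N}\le e^{-N}$.

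Finally, replace $w^t$ in its integral representation by the principal power $w^\zeta$, with $0^\zeta=0$. Since $|w^\zeta|\le1$ in the stated sector, this defines $F$. □

**Proof of Theorem 6(a).** Take two problems in the class whose iterates agree up to time $n$, and let $x_t$ be half their difference. This sequence satisfies the bounds of Lemma 7(a) and (15). Let $\Pi_i(D)$ be the statement

$$\|x_t\|\le e^{-D}\quad\text{for all }t\le D/a_i.$$

Thus $\Pi_0(n)$ holds. Put $\rho=\pi/(\pi-2\phi)$. We claim that, if $D=\eta^{-o(1)}$ and $D/\Lambda\to\infty$, then

$$\Pi_{i-1}(D)\quad\Longrightarrow\quad\Pi_i\left(c(D/\Lambda)^{1/(1+\rho)}\right).\tag{19}$$

Take $k=\lfloor cD/\Lambda\rfloor$, and interpolate at the last $k$ integers not exceeding $D/a_{i-1}$. For small $c$, (15) applies from the first node onwards. Up to time $c/a_i$, the interpolation remainder is at most $e^{-k}$, and the interpolant is at most $(2/a_i)^ke^{-D}\le e^{-k}$. A bounded number of applications of the short-step estimate in Appendix A then gives

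$$\|x_t\|\le e^{-k'},\qquad t\le3t_i,$$

with $k'=ck$.

Let $F$ be half the difference of the two functions in Lemma 10. In the variable $\xi=(\zeta/t_i)^\rho$, it is bounded on the right half-plane. Put $m=\lfloor ck'\rfloor$. Let $\xi_1,\dots,\xi_m\in[1,4]$ be the images of the integers $t_i+j\lfloor t_i/m\rfloor$. Their gaps are at least $1/(2m)$, and $\|F(\xi_j)\|\le2e^{-k'}$.

Define $\Psi(\xi)=\prod_j(\xi-\xi_j)/(\xi+\xi_j)$, and let $\Psi_j$ omit the $j$th factor. Then

$$|\Psi_j(\xi_j)|\ge(j-1)!(m-j)!/(16m)^{m-1}\ge C^{-m}.$$

If the constant defining $m$ is small, the interpolant $\sum_jF(\xi_j)\Psi_j/\Psi_j(\xi_j)$ is bounded by $e^{-m}$ on the half-plane. Subtract it from $F$, divide by $\Psi$ and apply the maximum principle. For real $\xi\ge\xi_m$ we obtain

$$\|F(\xi)\|\le C|\Psi(\xi)|+e^{-m}\le Ce^{-m/\xi}.$$

With $D'=(m/2)^{1/(1+\rho)}$, it follows that $\|x_t\|\le Ce^{-2D'}+e^{-N}\le e^{-D'}$ for $3t_i\le t\le D'/a_i$. This proves (19).

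Set $D_q=C\log(1/\delta)$, $D_{i-1}=C\Lambda D_i^{1+\rho}$ and $n=\lceil D_0\rceil$. All these numbers are $\eta^{-o(1)}$. By (19), $\Pi_q(D_q)$ holds. Since $h\ge ca_q$, Lemma 8 shows that the two limits differ by at most $\delta$. It is therefore enough to return the limit of any problem in the class consistent with the observed iterates. As $\phi\to0$ we have $1+\rho\to2$, so eventually $n\le\Phi^{1+\alpha}$ for a small fixed $\phi$. □

## Appendix D

**Proof of Theorem 6(b).** We construct two problems with the same initial iterates and different MLEs. Keep $a_i$ and $\Lambda$ as above. Fix a large integer $s$, and put $d=(q+1)(s+1)$ and $R_0=5\sqrt d$. For a small constant $c_0$, define

$$J_q=\left\lfloor\{c_0\log(1/\delta)\}^{2s/(s+1)}\right\rfloor,\qquad J_i=\left\lfloor(c_0\Lambda J_{i+1})^{2s/(s+1)}\right\rfloor\quad(1\le i<q),$$

$$J_0=\left\lfloor(c_0\Lambda J_1)^{s/(s+2)}\right\rfloor.$$

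All $J_i$ tend to infinity and are $\eta^{-o(1)}$. For large $s$, eventually $J_0\ge\Phi^{1-\alpha}$. It suffices to prove $n^*>J_0$.

*The first problem.* Let $\Theta$ be the open ball of radius $4\sqrt d$ about zero. Any function $\ell\le1$ on $\Theta$ arises, up to a constant, as follows. The observed datum is a success in a Bernoulli trial with probability $e^{\ell(\theta)-1}$. The missing datum is an independent $N(\theta,I)$ vector. Then $Q(\theta|\theta')=\ell(\theta)-\|\theta-\theta'\|^2/2$ up to a constant, so EM is the proximal point iteration.

Put $b_0=\lceil J_0^{2/s}\rceil$ and $b_i=\lceil(2J_i\log R_0)^{1/s}\rceil$ for $i\ge1$. Index the coordinates $y_{il}$ of $\theta$ by $0\le i\le q$ and $0\le l\le s$. Let $\mu_{i0}=1$ and $\mu_{il}=1+b_i^{-l}$ for $l\ge1$. For

$$\ell_0=-\tfrac12\sum_{i,l}(e^{a_i\mu_{il}}-1)y_{il}^2,$$

the orbit from $(1,\dots,1)$ has coordinates $e^{-a_i\mu_{il}t}$, and the MLE is zero.

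*A polynomial vanishing on the initial iterates.* For $1\le j\le J_i$, put

$$\sigma_{ij}=sb_i+j^2/b_i^s,\qquad z_{ij}=e^{-a_i\sigma_{ij}}.$$

Let $k_1,\dots,k_s$ be the base-$b_i$ digits of the fractional part of $\sigma_{ij}$, and put $k_0=\lfloor\sigma_{ij}\rfloor-\sum_{l\ge1}k_l\ge0$. Then $\sum_lk_l\mu_{il}=\sigma_{ij}$. The monomial $m_{ij}=\prod_ly_{il}^{k_l}$ has positive degree at most $\sigma_{ij}$, and $m_{ij}(\theta_t)=z_{ij}^t$. Define

$$\Gamma=1-\sum_{i,j}c_{ij}m_{ij},\qquad c_{ij}=\prod_{(i',j')\ne(i,j)}\frac{1-z_{i'j'}}{z_{ij}-z_{i'j'}}.$$

Then $\Gamma(0)=1$, and Lagrange interpolation gives $\Gamma(\theta_t)=0$ for $0\le t\le J_0$.

We bound the supremum $\|\Gamma\|$ on the polydisc of radius $R_0$. In $c_{ij}$, each factor with $i'<i$ is $1+O(\eta^{1/2})$, so their product is at most $2$. Each factor with $i'>i$ has modulus at most $\eta^{1/2}$. Their product is thus at most $e^{-\Lambda J_{i+1}/2}$, where $J_{q+1}=0$.

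For $i\ge1$, the factors with $i'=i$ have a product of modulus at most

$$2\prod_{j'\ne j}\frac{sb_i^{s+1}+j'^2}{|j'^2-j^2|}\le4\exp\left(\pi\sqrt{sb_i^{s+1}}-\frac{j^2}{2J_i}\right).$$

Here we used (17) and $\prod_{l\ge1}(1+x^2/l^2)\le e^{\pi x}$. Also $|m_{ij}|\le R_0^{sb_i}e^{j^2/(2J_i)}$. Group $i$ therefore contributes at most

$$\exp\left(CJ_i^{(s+1)/(2s)}-\Lambda J_{i+1}/2\right).$$

In group zero, $\sigma_{0j}\le sb_0+1$, and the nodes are separated by at least $e^{-sb_0-1}b_0^{-s}$. This group contributes at most $\exp(CJ_0^{1+2/s}-\Lambda J_1/2)$. The constants $C$ do not depend on $c_0$. For small $c_0$, we conclude that eventually

$$\|\Gamma\|\le1+q+\delta^{-1/4}\le\delta^{-1/3}.$$

*The second problem.* Let

$$\ell_1=\ell_0+c_1a_q\,y_{q0}\,\Gamma^2/\|\Gamma\|^2.$$

Choose $c_1=c_1(d)$ so small that the added term and its first two derivatives have norm at most $a_q/4$ on the complex ball of radius $4\sqrt d$. Then $\ell_1$ is strongly concave, and its maximizer $\theta_1^*$ has norm at most $1/3$. Proximal steps do not increase the distance to the maximizer, so the iterates stay in the ball of radius $2\sqrt d$. Since $-\nabla^2\ell_0\succeq a_qI$, the Hessian changes by a relative amount of at most $1/4$. Both problems thus belong to the class, for some $B=B(d)$.

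The gradient of the added term vanishes at $\theta_0,\dots,\theta_{J_0}$. The M-step has a unique solution, so the two EM sequences agree up to time $J_0$.

However, $\partial\ell_1/\partial y_{q0}$ equals $c_1a_q\|\Gamma\|^{-2}$ at zero, vanishes at $\theta_1^*$, and is $Ca_q$-Lipschitz. Hence $\|\theta_1^*\|\ge c\delta^{2/3}>2\delta$ eventually. No function of the common iterates is within $\delta$ of both MLEs. □

## References

Absil, P.-A., Mahony, R., Andrews, B., 2005. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 16, 531–547.

Csiszár, I., Tusnády, G., 1984. Information geometry and alternating minimization procedures. Statist. Decisions, Suppl. 1, 205–237.

de Boor, C., 2005. Divided differences. Surv. Approx. Theory 1, 46–69.

Demanet, L., Townsend, A., 2019. Stable extrapolation of analytic functions. Found. Comput. Math. 19, 297–331.

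Dempster, A.P., Laird, N.M., Rubin, D.B., 1977. Maximum likelihood from incomplete data via the EM algorithm. J. Roy. Statist. Soc. Ser. B 39, 1–22.

Gear, C.W., Kevrekidis, I.G., 2003. Telescopic projective methods for parabolic differential equations. J. Comput. Phys. 187, 95–109.

Gelfreich, V., Vieiro, A., 2018. Interpolating vector fields for near identity maps and averaging. Nonlinearity 31, 4263–4289.

Jamshidian, M., Jennrich, R.I., 1993. Conjugate gradient acceleration of the EM algorithm. J. Amer. Statist. Assoc. 88, 221–228.

Kuroda, M., Geng, Z., Sakakihara, M., 2015. Improving the vector ε acceleration for the EM algorithm using a re-starting procedure. Comput. Statist. 30, 1051–1077.

Kuroda, M., Sakakihara, M., 2006. Accelerating the convergence of the EM algorithm using the vector ε algorithm. Comput. Statist. Data Anal. 51, 1549–1561.

Louis, T.A., 1982. Finding the observed information matrix when using the EM algorithm. J. Roy. Statist. Soc. Ser. B 44, 226–233.

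Luner, A., Grimmer, B., 2024. On averaging and extrapolation for gradient descent. arXiv:2402.12493.

McCabe, J.H., Phillips, G.M., 1985. Aitken sequences and generalized Fibonacci numbers. Math. Comp. 45, 553–558.

McLeod, J.B., 1971. A note on the ε-algorithm. Computing 7, 17–24.

Ritt, R.K., 1953. A condition that $\lim_{n\to\infty}n^{-1}T^n=0$. Proc. Amer. Math. Soc. 4, 898–899.

Scieur, D., d'Aspremont, A., Bach, F., 2020. Regularized nonlinear acceleration. Math. Program. 179, 47–83.

Sidi, A., 2020. A convergence study for reduced rank extrapolation on nonlinear systems. Numer. Algorithms 84, 957–982.

Varadhan, R., Roland, C., 2008. Simple and globally convergent methods for accelerating the convergence of any EM algorithm. Scand. J. Statist. 35, 335–353.

Wang, M., Kuroda, M., Sakakihara, M., Geng, Z., 2008. Acceleration of the EM algorithm using the vector epsilon algorithm. Comput. Statist. 23, 469–486.

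Wynn, P., 1956. On a device for computing the $e_m(S_n)$ transformation. Math. Tables Aids Comput. 10, 91–96.

Wynn, P., 1962. Acceleration techniques for iterated vector and matrix problems. Math. Comp. 16, 301–322.
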